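# The Best and the Worst Striping for a Cognitive WLAN with Memoryless Contention Overlaid on a Constant-Load WiMAX Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimzadeh and Ashtiani found that a cognitive WLAN using the empty slots of WiMAX has a higher saturation throughput under horizontal striping than under vertical striping. We determine the extremes over all stripings. We assume fixed-size packets, exponential contention times, the same number and pattern of empty slots in every frame, and no limit on simultaneous slots. In FDD mode, the best and the worst throughput have closed forms, and equally spaced bursts attain both. The gain over horizontal striping is at most a factor $1.2984\ldots$, which is sharp. Vertical striping is the worst pattern when a frame holds at least two packets, but the best when the packet size is a multiple of the number of empty slots. In TDD mode, the formula for the best throughput stays exact when the uplink subframe fits between two bursts. In general, deciding whether a TDD throughput is achievable reduces to at most one convex program per empty slot. The upper bounds also hold for finitely many subchannels and 802.11 backoff under the usual decoupling approximation.

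## 1 Introduction

An overlaid cognitive network lives on the resources that a licensed network leaves unused. In an OFDMA network such as WiMAX, the primary traffic decides how many slots of a frame stay empty. The mapping algorithm of the base station, called the striping, decides where they are. This second choice costs the primary users no slots. It matters to the secondary users (SUs), because empty slots that pass during a contention are lost.

In [1], a saturated 802.11 WLAN contends in a separate control channel and sends its packets in the empty downlink (DL) slots of a WiMAX-TDD network. Horizontal and vertical striping are compared numerically, and the comparison suggests that scattered opportunities are better. An earlier model appears in [2], and in [3] the uplink (UL) slots are used too. To our knowledge, the best striping has not been determined.

Related problems have been studied in other fields. In [4], regular arrivals are shown by convexity to be best for an exponential server. In [5], [6], a constant inflow is shown to be optimal for a linear bottleneck. That system describes our scenario when packet sizes, as well as contention times, are exponential. With fixed-size packets the WLAN is instead a dead-time counter fed by a periodic Poisson process. Such counters are analyzed for a given intensity in [7], whereas we optimize the intensity.

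The closest result concerns rotation numbers. It was conjectured in [8], proved in [9], and reproved in [10]. The least rotation number of a product of two lifted circle homeomorphisms with rotation numbers $r$ and $s$ is

$$\inf_{q\ge1}\frac{\lceil qr\rceil+\lceil qs\rceil-1}{q}.\tag{1}$$

A contention of fixed length followed by a packet of fixed size is a product of this kind. In a WLAN, however, the contention time $D$ is random.

In this paper we treat exponential $D$ under a constant primary load. The contributions, all in the model of Section 2, are as follows:

1. We prove that the least mean number of frames per packet in FDD mode is (1) with $\lceil qr\rceil$ replaced by $\mathbb E\lceil qD\rceil$, where $s$ is the packet size divided by the number of empty slots per frame (Theorem 1). This replacement is false for general $D$.
2. We find the worst FDD striping (Theorem 2) and the largest possible gain over horizontal striping.
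3. We reduce the search for the best TDD striping to convex programs (Theorem 3).
4. We bound the effect of 802.11 backoff and of finitely many subchannels (Theorem 4).

The main difficulty is that the throughput is not concave in the positions of the slots, so symmetrization fails. We show that the second-order condition at an optimum makes a certain scaled circulant matrix a contraction. Its norm can then be symmetrized. For the random load of [1] we obtain only an upper bound.

Section 2 defines the scenario. Section 3 reduces stripings to a normal form, and Section 4 proves the theorems. Section 5 gives examples, and Section 6 concludes.

## 2 Cognitive Network Scenario

### 2.1 Primary Network

Time is measured in frames, and every frame has $N_e\ge1$ empty slots. A *striping* gives each empty slot an instant within the frame, the same in every frame. Any number of slots may share an instant. Section 4.5 accounts for this idealization.

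In FDD mode the instants are arbitrary. In TDD mode they lie in the DL subframe, a closed interval of length $T_{DL}=R/(R+1)$, where $R$ is the DL to UL ratio. *Horizontal* striping spaces the slots equally over the DL subframe, which in FDD mode is the whole frame. *Vertical* striping puts them all at one instant.

### 2.2 Secondary Network

As in [1], the saturated WLAN alternates between contention and transmission. When a contention ends, the winner uses the next $S_S$ empty slots, continuing over several frames if necessary. The next contention starts at the instant of the last of these slots. Contention times are independent and exponential with rate $\mu>0$.

The saturation throughput $\Lambda$ is the long-run number of packets per frame. Table 1 lists the symbols. The function $\psi$ defined there is strictly increasing and less than $1/\mu$.

**Table 1. Description of Symbols**

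| Symbol | Description |
|---|---|
| $N_e$ | Empty slots per frame |
| $S_S$ | Slots per secondary packet |
| $s$ | $S_S/N_e$ |
| $\mu$ | Frame length divided by the mean contention time |
| $u$ | $\mu/(R+1)$, the UL subframe length in mean contention times |
| $\psi(q)$ | $1/\big(q(e^{\mu/q}-1)\big)$ |
| $\Lambda^+,\Lambda^-$ | Largest and smallest throughput of an FDD striping |

## 3 Analytical Model for Primary Network

A *comb* $(p,q,m)$ is a periodic supply with $q$ bursts per period, in which a packet needs $p$ bursts. Burst $i$ is preceded by a gap of duration $m_i/\mu$, where $m_i\ge0$ and $m_{i+q}=m_i$. The *weight* of the comb is $m_0+\dots+m_{q-1}$. Its throughput in packets per period is $\theta(p,q,m)$.

A striping is a comb $(S_S,N_e,m)$ of weight $\mu$. Up to a time shift, it is a TDD striping exactly when some $m_i\ge u$.

Place *marks* on the time axis according to a Poisson process of rate $\mu$, and let each contention end at the next mark. Gap $i$ receives a Poisson number of marks with mean $m_i$. After a transmission starts in gap $i$, the next one starts in the first marked gap with index at least $i+p$.

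Call a set of integers *$p$-separated* if any two of them differ by at least $p$. By induction, the $k$-th gap chosen by the WLAN is no later than the $k$-th gap of any $p$-separated set of marked gaps. Hence

$$\theta(p,q,m)=\lim_{n\to\infty}\frac1n\,\mathbb E\big[\text{largest size of a $p$-separated set of marked gaps in }[0,nq)\big].\tag{2}$$

The limit exists by subadditivity. By (2), $\theta$ is nonincreasing in $p$ and nondecreasing in each $m_i$. It is continuous in $m$, since an extra mark adds at most one to the maximum. Keeping each mark with probability $\lambda$ shows that

$$\theta(p,q,\lambda m)\ge\lambda\,\theta(p,q,m),\qquad 0\le\lambda\le1.\tag{3}$$

A first bound follows from convexity. Divide the gaps of a striping into blocks of $S_S$ consecutive gaps. At most one transmission starts in a block, and only if the block is marked. The first $n$ frames meet $n/s+o(n)$ blocks and contain $\mu n$ marks on average. Concavity of $1-e^{-z}$ gives

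$$\Lambda\le\frac{1-e^{-\mu s}}{s}.\tag{4}$$

This argument also covers varying loads and patterns that are independent of the marks, with $N_e$ the long-run mean number of empty slots.

The next two lemmas pass between stripings and combs with fewer bursts.

**Lemma 1.** *Let $(p,q,m)$ have weight $\mu$ and $q\le N_e$. Form a striping by putting $\lfloor(i+1)N_e/q\rfloor-\lfloor iN_e/q\rfloor$ slots at burst $i$. Its throughput is at least $\theta(p,q,m)$ if $p/q\ge s$. It is at most $\theta(p,q,m)$ if $(p-1)/q\le(S_S-1)/N_e$.*

*Proof.* In the first case, any $p$ consecutive bursts hold at least $\lfloor pN_e/q\rfloor\ge S_S$ slots. In the second, any $p-1$ consecutive bursts hold at most $\lceil(p-1)N_e/q\rceil\le S_S-1$ slots. Apply (2). ∎

The following collapse onto a periodic orbit is a standard device for monotone circle maps and cyclic graphs; compare [10], [11].

**Lemma 2.** *Let $(p,q,m)$ have positive weight. By merging cyclically consecutive gaps, one can obtain a comb $(p',q',m')$ with $q'\le q$, the same weight and all gaps positive, of either of the following kinds.*

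*(a) $\gcd(p',q')=1$, $\;p'/q'\ge p/q$, and the throughput does not decrease. Moreover $q'<q$, unless all $m_i>0$ and $\gcd(p,q)=1$.*

*(b) $\gcd(p'-1,q')=1$, $\;(p'-1)/q'\le(p-1)/q$, and the throughput does not increase.*

*Proof.* (a) On $Z=\{i\in\mathbb Z:m_i>0\}$ define
$$\varphi(z)=\min\{z'\in Z:z'\ge z+p\}.$$
This map is nondecreasing and satisfies $\varphi(z+q)=\varphi(z)+q$. The induced map modulo $q$ has a cycle, of some length $q'$. List the integers whose residues lie on this cycle as $\dots<o_0<o_1<\dots$, so that $o_{j+q'}=o_j+q$.

The map $\varphi$ is an increasing bijection of this list. Thus $\varphi(o_j)=o_{j+p'}$ for some $p'\ge1$. The residues form a single cycle, so $\gcd(p',q')=1$. After $q'$ iterations $o_0$ has advanced by $p'q$, so $p'q\ge q'p$.

Merge the gaps with indices in $[o_j,o_{j+1})$ into a new gap $j$. Suppose that $z,z'$ are marked, that $z'\ge z+p$, and that $z$ belongs to new gap $j$. Then
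$$z'\ge\varphi(z)\ge\varphi(o_j)=o_{j+p'}.$$
So a $p$-separated set of marked gaps becomes a $p'$-separated set of the same size, and (2) applies.

If some $m_i=0$, then $q'<q$. Otherwise $\varphi(z)=z+p$ and $q'=q/\gcd(p,q)$.

(b) Use $\varphi(z)=\max\{z'\in Z:z'\le z+p-1\}$, and write its shift on the list as $p'-1\ge0$. The arithmetic claims follow as before. Merge the gaps in $(o_{j-1},o_j]$ into new gap $j$.

If $z,z'$ are marked, $z$ belongs to new gap $j$, and $z'\le z+p-1$, then $z'\le\varphi(o_j)=o_{j+p'-1}$. Hence marks in $p'$-separated new gaps lie in $p$-separated old gaps. ∎

## 4 Analytical Model for Secondary Network

We first describe the transmission process by linear equations and prove a lemma about matrix scaling. We then derive the extremal stripings.

### 4.1 Markov Chain Representing the Packet Transmission Process

Let all gaps of $(p,q,m)$ be positive. State $i\in\mathbb Z_q$ means that the WLAN is contending at the start of gap $i$. With probability $1-e^{-m_i}$ it sends a packet and moves to state $i+p$. Otherwise it misses one burst and moves to state $i+1$. This chain is irreducible.

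Let $x$ be a positive invariant vector, and let $f_i=e^{-m_i}x_i$ be the flow of misses. The global balance equations are

$$x_i-x_{i-p}=f_{i-1}-f_{i-p},\qquad\text{with}\quad m_i=\ln\frac{x_i}{f_i}.\tag{5}$$

Put $\kappa=\sum x_i/\sum f_i$. There are $1/(\kappa-1)$ misses per packet in the long run, so

$$\frac1\theta=\frac pq+\frac1{q(\kappa-1)}.\tag{6}$$

Conversely, any vectors $x>f>0$ that satisfy the balance equations define a comb by (5), and its throughput is given by (6). For equal gaps of total weight $\mu$ we have $\kappa=e^{\mu/q}$, and therefore

$$1/\theta=p/q+\psi(q).\tag{7}$$

By (6), the function $\lambda\mapsto\theta(p,q,\lambda m)$ is real analytic and positive for $\lambda>0$. It is nondecreasing and tends to $0$ as $\lambda\to0$. Hence it is *strictly* increasing.

Let $U$ be the cyclic shift, $(Ux)_i=x_{i-1}$. The balance equations read $(I-U^p)x=(U-U^p)f$. Fix $\kappa$ and add the equation $\sum x_i=\kappa\sum f_i$. The eigenvalues of $U$ are the $q$-th roots of unity $\omega$. Diagonalizing $U$ gives two ways to solve the system:

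- If $\gcd(p,q)=1$, it is equivalent to $x=Af$. Here $A=A(p,q,\kappa)$ is the real circulant matrix with eigenvalue $\kappa$ at $\omega=1$ and eigenvalue $(\omega-\omega^p)/(1-\omega^p)$ at each $\omega\ne1$.
- If $\gcd(p-1,q)=1$, it is equivalent to $f=A'x$. Here $A'$ is the real circulant matrix with eigenvalue $1/\kappa$ at $\omega=1$ and eigenvalue $(1-\omega^p)/(\omega-\omega^p)$ at each $\omega\ne1$.

These matrices may have negative entries.

### 4.2 Scaling of the Balance Equations

For a vector $\alpha$, write $e^\alpha$ for the diagonal matrix with entries $e^{\alpha_i}$. Let $\|\cdot\|$ be the Euclidean norm or its operator norm. For a nonzero real $n\times n$ matrix $B$, define

$$G_B(v)=\sum_i\ln\frac{(Bv)_i}{v_i}\qquad(v>0,\ Bv>0),$$

$$h_B(\alpha,\beta)=n\ln\|e^{-\alpha}Be^{\beta}\|+\sum_i(\alpha_i-\beta_i)\qquad(\alpha,\beta\in\mathbb R^n).$$

Adding a constant to all $\alpha_i$ does not change $h_B$. So any pair can be *normalized* to satisfy $\|e^{-\alpha}Be^\beta\|=1$.

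The function $h_B$ is convex, a fact of a type known in control theory [12]. Indeed, for real $a,b$ and a matrix $X$, the norm $\|e^{-za}Xe^{zb}\|$ depends only on $\operatorname{Re}z$. Its logarithm is convex in $\operatorname{Re}z$ by Hadamard's three-lines theorem.

The function $G_B$ need not be convex. Nevertheless, each of its local minima solves the convex problem.

**Lemma 3.** *Let $v$ be a local minimizer of $G_B$, and put $w=Bv$.*

*(a) $h_B$ attains its minimum, which equals $G_B(v)$.*

*(b) Let $(\alpha,\beta)$ be any normalized minimizer of $h_B$, and put $a=\alpha-\ln w$ and $b=\beta-\ln v$. Then $\sum_i(a_i-b_i)=0$, and $Be^{tb}v=e^{ta}w$ for every real $t$.*

*(c) If $B$ is circulant, then $h_B$ has a normalized minimizer with $\alpha$ and $\beta$ constant, and $G_B(v)=n\ln\|B\|$.*

*Proof.* (a) Let $Q=\operatorname{diag}(w)^{-1}B\operatorname{diag}(v)$, so that $Q\mathbf 1=\mathbf 1$. Replacing $v_i$ by $v_i(1+t\xi_i)$ changes $G_B$ by

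$$t\,\mathbf 1^T(Q\xi-\xi)+\frac{t^2}2\big(\|\xi\|^2-\|Q\xi\|^2\big)+O(t^3).$$

Local minimality gives $\mathbf 1^TQ=\mathbf 1^T$ and $\|Q\|\le1$. Hence $\|Q\|=1$ and $h_B(\ln w,\ln v)=G_B(v)$.

Take any normalized pair $(\alpha,\beta)$, define $a,b$ as in (b), and put

$$g(z)=\frac1n\,\mathbf 1^Te^{-za}Qe^{zb}\mathbf 1 .$$

The matrix $e^{-za}Qe^{zb}$ has norm $1$ when $\operatorname{Re}z$ is $0$ or $1$. So $|g|\le1$ on the strip $0\le\operatorname{Re}z\le1$. We have $g(0)=1$, and therefore $g'(0)\le0$. On the other hand,

$$n\,g'(0)=-\sum_i(a_i-b_i)=G_B(v)-h_B(\alpha,\beta).$$

This proves (a).

(b) For a minimizer, the last display gives $g'(0)=0$ and $\sum_i(a_i-b_i)=0$. If $g$ were not constant, then $g(z)=1+cz^k+O(z^{k+1})$ with $k\ge2$ and real $c\ne0$. On the ray with argument $0$ or $\pi/k$ we would have $cz^k>0$. This gives $|g|>1$ at points of the closed strip, which is impossible. So $g\equiv1$.

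For imaginary $z$, the vectors $e^{za}\mathbf 1$ and $Qe^{zb}\mathbf 1$ have norm at most $\sqrt n$, and their Hermitian inner product is $ng(z)=n$. They are therefore equal. By analytic continuation they are equal for every $z$, which proves (b).

(c) If $B$ is circulant, $h_B$ is unchanged by a simultaneous cyclic shift of $\alpha$ and $\beta$. By convexity, the average of the $n$ shifts of a minimizer is a minimizer. It is constant, and $h_B=n\ln\|B\|$ at constant pairs. ∎

### 4.3 Derivation of the Best and the Worst Striping

**Theorem 1.** *In the model of Section 2, the largest FDD throughput satisfies*

$$\boxed{\;\frac1{\Lambda^+}=\min_{1\le q\le N_e}\ \frac1q\left(\lceil qs\rceil+\frac1{e^{\mu/q}-1}\right).\;}\tag{8}$$

*It is attained by $q$ equally spaced bursts, filled as in Lemma 1, for any minimizing $q$. No TDD striping exceeds $\Lambda^+$, and $\Lambda^+$ is attained in TDD mode if some minimizing $q$ is at most $R+1$.*

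*Proof.* By Lemma 1 and (7), the stated striping needs at most the right-hand side of (8) in frames per packet. Its gaps are at least $u$ when $q\le R+1$. Since TDD stripings are also FDD stripings, it remains to bound $\Lambda^+$ from above.

A best striping exists by continuity and compactness. Lemma 2(a) turns it into a comb $(p,q,m)$ of weight $\mu$ with positive gaps and
$$q\le N_e,\qquad\gcd(p,q)=1,\qquad p/q\ge s,\qquad\theta\ge\Lambda^+.$$
By Lemma 1, no comb with these $p,q$ and weight $\mu$ has throughput above $\Lambda^+$. In particular $\theta=\Lambda^+$. Let $x,f,\kappa,A$ belong to this comb.

We claim that $f$ is a local minimizer of $G_A$. For $\tilde f$ near $f$ we have $A\tilde f>\tilde f>0$. The pair $(A\tilde f,\tilde f)$ defines a comb with the same $\kappa$, hence the same throughput, and with weight $G_A(\tilde f)$. If this weight were less than $\mu$, stretching the comb to weight $\mu$ would raise its throughput strictly above $\Lambda^+$. This proves the claim.

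Since $\kappa$ is an eigenvalue of $A$, Lemma 3(c) gives
$$\mu=G_A(f)=q\ln\|A\|\ge q\ln\kappa .$$
By (6), $1/\Lambda^+\ge p/q+\psi(q)\ge\lceil qs\rceil/q+\psi(q)$. ∎

**Theorem 2.** *In the model of Section 2, put $K=\lceil s\rceil$, $\;\ell=KN_e-S_S+1$ and $q_0=\lfloor N_e/\ell\rfloor$. The smallest FDD throughput satisfies*

$$1/\Lambda^-=K+\psi(q_0).\tag{9}$$

*It is attained by $q_0$ equally spaced bursts, filled as in Lemma 1.*

*Proof.* Note that $1\le\ell\le N_e$ and $(S_S-1)/N_e=K-\ell/N_e$. The pair $(p,q)=(Kq_0,q_0)$ satisfies the second condition of Lemma 1. With (7), this gives $1/\Lambda^-\ge K+\psi(q_0)$.

For the converse, apply Lemma 2(b) to a worst striping. We obtain a comb of weight $\mu$ with positive gaps, $q\le N_e$, and
$$\gcd(p-1,q)=1,\qquad(p-1)/q\le K-\ell/N_e,\qquad\theta\le\Lambda^-.$$
By Lemma 1, no comb with these $p,q$ and weight $\mu$ has throughput below $\Lambda^-$. So $\theta=\Lambda^-$.

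No nearby comb with the same $\kappa$ has a larger weight, because shrinking it to weight $\mu$ would give a throughput below $\Lambda^-$. Thus $x$ is a local minimizer of $G_{A'}$, which is minus the weight. Lemma 3(c) gives $\|A'\|=e^{-\mu/q}$. The eigenvalue $1/\kappa$ yields $\kappa\ge e^{\mu/q}$, so by (6)
$$1/\Lambda^-\le p/q+\psi(q).$$

Next we show that $q$ divides $p$. For $q\ge2$, choose the primitive $q$-th root $\omega$ with $\omega^{p-1}=e^{2\pi i/q}$. Since $\|A'\|<1$, its eigenvalue at $\omega$ gives $|1-\omega^p|<|1-e^{2\pi i/q}|$. This forces $\omega^p=1$.

Write $p=kq$. Then $k-1/q\le K-\ell/N_e$, so $k\le K$. If $k=K$, then $q\le q_0$ and $k+\psi(q)\le K+\psi(q_0)$. If $k<K$, we use $1/\mu\le1/(1-e^{-\mu})=1+\psi(1)$ to get
$$k+\psi(q)\le K-1+1/\mu\le K+\psi(1)\le K+\psi(q_0).\qquad∎$$

**Corollary.** *In FDD mode, in the model of Section 2:*

*(a) The ratio of $\Lambda^+$ to the throughput of horizontal striping is at most*
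$$\max_{z>0}\,(1+1/z)(1-e^{-z})=1.2984\ldots,$$
*and no smaller constant works for all parameters.*

*(b) If $s\le1/2$, vertical striping is a worst striping.*

*(c) If $s$ is an integer, vertical striping is a best striping and horizontal striping is a worst one.*

*(d) For fixed $S_S,N_e$ and large $\mu$, the unique minimizer in (8) is the denominator of $s$ in lowest terms.*

*Proof.* (a) Horizontal striping needs $s+\psi(N_e)<s+1/\mu$ frames per packet. Combine this with (4) and put $z=\mu s$. When $1/s$ is an integer, $q=1/s$ attains (4). Choosing the maximizing $z$ and letting $N_e\to\infty$ proves sharpness.

(b) Here $q_0=1$.

(c) Here $\lceil qs\rceil/q=s$ for all $q$, so $q=1$ minimizes (8). Also $\ell=1$, so $q_0=N_e$.

(d) We have $\psi\to0$ as $\mu\to\infty$. The equality $\lceil qs\rceil/q=s$ holds only for multiples of the denominator, and the least multiple has the least $\psi$. ∎

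### 4.4 Derivation of the Best Striping in TDD Mode

If the optimal bursts are too close together for the UL subframe, one gap has to be longer than the others. We now find the remaining gaps.

Fix a target throughput $\theta_0>0$. Consider each $q\in\{2,\dots,N_e\}$ for which $p=\lceil qs\rceil$ is coprime to $q$ and $p/q<1/\theta_0$. Construct a *candidate* as follows.

1. Solve (6) for $\kappa$ with $\theta=\theta_0$, and let $A=A(p,q,\kappa)$.
2. Form the $(q-1)\times(q-1)$ matrix
$$B_{ij}=A_{ij}+\frac{A_{i0}A_{0j}}{e^u-A_{00}},\qquad1\le i,j\le q-1.$$
3. Take any normalized minimizer $(\alpha,\beta)$ of the convex function $h_B$. The candidate is $(p,q,m)$ with $m_0=u$ and $m_i=\alpha_i-\beta_i$ for $i\ge1$.

There is no candidate for this $q$ if $A_{00}=e^u$, if $B=0$, or if $h_B$ has no minimizer.

**Theorem 3.** *In the model of Section 2, some TDD striping has throughput at least $\theta_0$ if and only if one of the following holds.*

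*(i) $\lceil qs\rceil/q+\psi(q)\le1/\theta_0$ for some $q\le\min(R+1,N_e)$.*

*(ii) Some candidate has positive gaps, weight at most $\mu$, and throughput at least $\theta_0$.*

*Proof.* In case (i), use $q$ equally spaced bursts. In case (ii), lengthen a gap until the weight is $\mu$. Lemma 1 gives the striping in both cases.

Conversely, suppose that $\theta_0$ is achievable and that (i) fails. Consider all combs with
$$q\le N_e,\qquad p=\lceil qs\rceil,\qquad m_0\ge u,\qquad\text{weight}\le\mu,\qquad\theta\ge\theta_0.$$
This family is nonempty and compact. Call a member *minimal* if it has the least weight and, subject to that, the least $q$. Every minimal comb has the following properties.

- Its gaps are positive and $\gcd(p,q)=1$. Otherwise Lemma 2(a) gives a member with the same weight and smaller $q$, after lowering $p'$ to $\lceil q's\rceil$ and relabelling.
- Its gaps are not all equal. Otherwise $qu\le\mu$, and stretching it to weight $\mu$ gives (i). In particular $q\ge2$.
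- Its throughput is exactly $\theta_0$. Otherwise $m_1$ could be shortened.

Fix a minimal comb, with vectors $x=Af$. We use the following observation twice.

(∗) *Suppose that $\sum_i\delta_i=0$, and that $m+t\delta$ has throughput $\theta_0$ whenever its gaps are positive. Then $\delta=0$.*

Indeed, if $\delta\ne0$, move $t$ in a direction that does not decrease $m_0$ until some gap vanishes. By continuity we reach a minimal comb with a zero gap, which is impossible.

First suppose that $m_0>u$. Then $f$ is a local minimizer of $G_A$. Apply Lemma 3(b) to the constant minimizer $(\alpha,\beta)$ from Lemma 3(c). We obtain $Ae^{tb}f=e^{ta}x$, so (∗) applies to $\delta=a-b$. Thus $a=b$, and all $m_i=\alpha_i-\beta_i$ are equal. This is a contradiction, so $m_0=u$.

Next suppose that $A_{00}=e^u$. Replacing $f_0$ by $f_0+t$ then keeps $m_0=u$ and gives the weight
$$u+\sum_{i\ge1}\ln\frac{x_i+tA_{i0}}{f_i}.$$
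This function has a local minimum at $t=0$. It is strictly concave unless $A_{i0}=0$ for all $i\ge1$. Hence the circulant $A$ equals $e^uI$, and again all gaps are equal. So $A_{00}\ne e^u$.

The constraint $x_0=e^uf_0$ now reads

$$f_0=\frac{\sum_{j\ge1}A_{0j}f_j}{e^u-A_{00}}.\tag{10}$$

Under this constraint, $x_i=\sum_{j\ge1}B_{ij}f_j$ for $i\ge1$. Therefore $B\ne0$, and $(f_1,\dots,f_{q-1})$ is a local minimizer of $G_B$. By Lemma 3(a), the candidate exists.

Let $(\alpha,\beta)$ be the minimizer used for the candidate, and take $a,b$ from Lemma 3(b). For $i\ge1$ put $f_i(t)=e^{tb_i}f_i$ and $x_i(t)=e^{ta_i}x_i$. Define $f_0(t)$ by (10), and put $x_0(t)=e^uf_0(t)$. Then $x(t)=Af(t)$.

The corresponding gaps are $u$ and $m_i+t(a_i-b_i)$. While they are positive, $x(t)$ is an invariant vector of an irreducible chain. It is positive, since $x_1(t)>0$. By (6) the throughput is $\theta_0$, so (∗) gives $a=b$. Thus $\alpha_i-\beta_i=m_i$, the candidate is our minimal comb, and (ii) holds. ∎

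Bisection over $\theta_0$ gives the best TDD throughput.

### 4.5 Including the Details of the MAC Protocol and the Frame

We now restore two features of [1], keeping the load constant.

First, under the decoupling approximation of [13], the time slots of the control channel are independent. They are idle, collided or successful with probabilities $P^{(I)},P^{(C)},P^{(S)}$, where $0<P^{(S)}<1$. Idle and collided time slots last $T^{(I)}$ and $T^{(C)}$. The time $D$ between transmissions consists of the time slots before the first success, plus $d=T_{RTS}+T_{CTS}+T_{ACK}$. We assume $d\ge\max(T^{(I)},T^{(C)})$ and define $\mu>0$ as the Lundberg exponent:

$$P^{(I)}e^{\mu T^{(I)}}+P^{(C)}e^{\mu T^{(C)}}=1.\tag{11}$$

Second, the DL subframe has $M$ slots, arranged in equal columns of duration $T_{col}$. A transmission waits for the next column boundary. The empty slots of a column are completed one after another at equal intervals.

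**Theorem 4.** *Let $\Lambda^*$ be the best throughput in the model of Section 2, in either duplexing mode, with $\mu$ given by (11). The best throughput $\widetilde\Lambda$ of the detailed model in the same mode satisfies*

$$\frac{1-N_e/M}{1+\mu(d+2T_{col})}\;\Lambda^*\;\le\;\widetilde\Lambda\;\le\;\Lambda^*.$$

*Proof.* The tail $H(t)=\Pr(D>t)$ equals $1$ for $t<d$. For $t\ge d$,
$$H(t)=P^{(I)}H(t-T^{(I)})+P^{(C)}H(t-T^{(C)}).$$
By induction and (11), $e^{-\mu t}\le H(t)\le e^{-\mu(t-d)}$ for $t\ge0$. So $D$ lies stochastically between $X$ and $d+X$, where $X$ is exponential with rate $\mu$.

Delaying the start of a packet never makes it end earlier. Giving each slot the instant of its completion therefore proves the upper bound.

For the lower bound, take a best striping $t_1\le\dots\le t_{N_e}$ in $[0,T_{DL}]$. Put $\eta=N_e/M$ and
$$t'_j=(1-\eta)t_j+jT_{DL}/M.$$
Every gap keeps at least a fraction $1-\eta$ of its length. By (3), the new striping has throughput at least $(1-\eta)\Lambda^*$.

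The new instants lie in $(0,T_{DL}]$ and are at least $T_{DL}/M$ apart. So each slot can be placed in the column containing its instant, with columns taken open on the left. The columns delay the start and the end of a packet by at most $T_{col}$ each. Hence the detailed system is at least as fast as the model of Section 2 with striping $t'$ and contention time $d'+X$, where $d'=d+2T_{col}$.

This last system is obtained by erasing the marks that fall within time $d'$ after each transmission. It erases $\mu d'$ marks per packet on average, and it selects a largest separated set among the remaining marks. Erasing a mark lowers the maximum in (2) by at most one. So the delay $d'$ costs at most a factor $1+\mu d'$. ∎

The two bounds are close when a small fraction of the slots is empty and contention is long compared with a handshake and a column.

## 5 Numerical Results

Table 2 evaluates (7) and (8) for the packet size $S_S=60$ used in [1]. By Theorem 2, the smaller of the last two entries in each row is the minimum over all stripings.

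**Table 2. FDD Saturation Throughput in the Model of Section 2 (packets/frame)**

| $\mu$ | $N_e$ | Best $(p,q)$ | Best | Horizontal | Vertical |
|---|---|---|---|---|---|
| 4 | 40 | (3, 2) | 0.634 | 0.575 | 0.495 |
| 4 | 60 | (1, 1) | 0.982 | 0.805 | 0.982 |
| 4 | 140 | (1, 2) | 1.729 | 1.481 | 0.982 |
| 4 | 290 | (1, 4) | 2.528 | 2.197 | 0.982 |
| 16 | 140 | (3, 7) | 2.248 | 2.051 | 1.000 |
| 16 | 290 | (2, 9) | 4.085 | 3.736 | 1.000 |

The first three rows have $q\le2$. Their best values are therefore also the TDD optima for every $R\ge1$, which includes all the ratios in [1].

The best pattern depends on the arithmetic of $s$. For $N_e=140$ and $\mu=4$, it has two bursts of 70 slots and wastes 10 slots of each. For $\mu=16$, it has seven bursts of 20 slots, and a packet uses three of them.

The throughput is indeed not concave in the gaps. Take $(p,q)=(2,5)$ and $\mu=2$. Equal gaps need $2/5+\psi(5)\approx0.807$ frames per packet. The gaps $(1,0,1,0,0)$ need only $1/2+\psi(2)\approx0.791$. So equal gaps need not be best for a given $(p,q)$. Theorem 1 says that they are best once $q$ is optimized too.

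Finally, the assumption on the contention time cannot simply be dropped. Let $N_e=2$ and $S_S=1$, and let $D$ equal $0.97$ or $1.01$ with equal probabilities. One burst needs $3/2$ frames per packet, and two equally spaced bursts need $5/4$.

Now put the slots at instants $0$ and $0.02$. One third of the packets use the second slot. A frame is lost only when such a packet is followed by a long contention. This striping needs $7/6$ frames per packet, which beats both equally spaced patterns.

## 6 Conclusion

We determined how much the placement of empty slots can change the saturation throughput of an overlaid WLAN, for a constant load, a repeated pattern, exponential contention and no limit on simultaneous slots. In FDD mode, equally spaced bursts attain both extremes, and horizontal striping can be improved by a factor of up to $1.2984\ldots$ and no more. The ranking observed in [1] holds in a strong form when a frame holds at least two packets, since vertical striping is then the worst pattern. It is reversed when the packet size is a multiple of the number of empty slots. In TDD mode, the best striping is either equally spaced or given by a convex program.

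The exact optimum remains open for a load that changes from frame to frame and for finitely many subchannels. For these cases we have only the bounds of (4) and Theorem 4.

## References

[1] P. Rahimzadeh and F. Ashtiani, "Analytical evaluation of saturation throughput of a cognitive 802.11-based WLAN overlaid on a WiMAX-TDD network," arXiv:1410.0826, 2014.

[2] P. Rahimzadeh et al., "Saturation throughput analysis of a cognitive IEEE 802.11-based WLAN overlaid on an IEEE 802.16e WiMAX," *Proc. IEEE PIMRC*, 2012.

[3] P. Rahimzadeh and F. Ashtiani, "Analytical evaluation of saturation throughput of a cognitive WLAN overlaid on a time-scheduled OFDMA network," *IEEE Trans. Mobile Comput.*, 2017, doi:10.1109/TMC.2016.2567387.

[4] B. Hajek, "The proof of a folk theorem on queuing delay with applications to routing in networks," *J. ACM*, vol. 30, 1983.

[5] M. Sadeghi, M. A. Al-Radhawi, M. Margaliot, and E. D. Sontag, "No switching policy is optimal for a positive linear system with a bottleneck entrance," arXiv:1905.08872, 2019.

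[6] G. Katriel, "Optimality of constant inflow for a linear system with a bottleneck entrance," arXiv:1912.05496, 2019.

[7] J. Rapp, Y. Ma, R. M. A. Dawson, and V. K. Goyal, "Dead time compensation for high-flux ranging," arXiv:1810.11145, 2018.

[8] M. Jankins and W. D. Neumann, "Rotation numbers of products of circle homeomorphisms," *Math. Ann.*, vol. 271, 1985.

[9] R. Naimi, "Foliations transverse to fibers of Seifert manifolds," *Comment. Math. Helv.*, vol. 69, 1994.

[10] D. Calegari and A. Walker, "Ziggurats and rotation numbers," *J. Mod. Dyn.*, vol. 5, 2011, Proposition 2.16 and Theorem 3.9.

[11] M. Adamaszek and H. Adams, "The Vietoris–Rips complexes of a circle," *Pacific J. Math.*, vol. 290, 2017.

[12] R. S. Sezginer and M. L. Overton, "The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices," *IEEE Trans. Autom. Control*, vol. 35, 1990.

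[13] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.
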